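\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\let\leq\leqslant
\let\geq\geqslant
\let\eps\varepsilon
\newcommand{\Aout}{A_{\text{out}}}
\newcommand{\Ain}{A_{\text{in}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}

\title[Tight formulations for cyclic sequences]{Elementary proofs of tight formulations for bounded length cyclic sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bounded up/down times; Circulations; Extended formulations; Convex hulls}
\subjclass[2020]{90C11, 90C27, 90C35, 90C57}

\begin{document}

\begin{abstract}
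Kalinowski, Lid\'en and Waterer found a tight compact network formulation for cyclic binary strings
whose runs of ones and zeros have bounded lengths. We give a short self-contained proof of their
result, for arbitrary time-dependent bounds. It uses only that a circulation is a sum of cycles and
that a cycle leaves a node at most once. For weakly monotone bounds, a separate rounding argument
gives tight extended formulations over the state and start-up variables, and answers one of their
questions.
\end{abstract}

\maketitle

\section{Introduction}
Many scheduling models limit how long a machine may stay on or off. On a linear time horizon the
resulting polytopes are well understood. The convex hull in the state and start-up variables is known
for lower bounds~\cite{RT}, for constant lower and upper bounds~\cite{PW}, and, by work of Queyranne
and Wolsey~\cite{QW}, for weakly monotone time-dependent bounds. Kalinowski, Lid\'en and
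Waterer~\cite{KLW} considered a cyclic horizon of $n$ periods, where the natural flow formulation has
fractional vertices. Their main result~\cite[Proposition~3 and Corollary~1]{KLW} is that a larger flow
polytope $Q'$ is integral and projects onto the convex hull of the feasible sequences. It has $O(n^3)$
variables and $O(n^2)$ constraints besides nonnegativity, and both numbers are $O(n)$ if the upper
bounds are $O(1)$.

Their proof, the only one we know of, adds an origin and a destination to copies of the cyclic network,
defines five families of arcs, and rewrites the state and start-up variables in terms of these arcs. It
then quotes the total unimodularity of network matrices and the resulting integrality, and leaves the
correspondence between paths and sequences to the reader. We keep their disjunction, on the last switch
in the horizon, but implement it just by deleting arcs. The terminals, the arc families, the rewriting and
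total unimodularity are then unnecessary, and the correspondence is proved in two sentences. The
original proof is not long, so the gain lies in the construction and the prerequisites, and we do not
claim a new disjunction for this result. The one tool that remains is the classical decomposition of a
flow~\cite{FF}, whose proof is included.

Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:flow} contains the whole proof of
the main result. Section~\ref{sec:yz} is a supplement on the second extended formulation
in~\cite{KLW}, which relies on the convex hull theorem of~\cite{QW}. We obtain a formulation of the
same size without that theorem, and we settle~\cite[Problem~3]{KLW}.
Section~\ref{sec:open} lists two remaining questions.

\section{Problem description}\label{sec:problem}
Write $[a,b]=\{a,\dots,b\}$ for integers $a\leq b$. The periods $[0,n-1]$ are arranged in a cycle. For
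each period $t$ we are given integers
\[1\leq\alpha_t\leq\beta_t\leq n-1,\qquad 1\leq\gamma_t\leq\delta_t\leq n-1,\]
and $B$ denotes the largest of all these bounds. The \emph{on-intervals} and \emph{off-intervals} of a
non-constant vector $y\in\{0,1\}^n$ are its maximal cyclic runs of ones and zeros, respectively. Such a
vector is \emph{feasible} if every on-interval starting in a period $t$ has length in
$[\alpha_t,\beta_t]$, and every off-interval starting in $t$ has length in $[\gamma_t,\delta_t]$. Its
start-up vector $z\in\{0,1\}^n$ marks the first periods of the on-intervals. Let $Z$ be the set of
pairs $(y,z)$ with $y$ feasible. This is the set $Z(n,\alpha,\beta,\gamma,\delta)$ of~\cite{KLW}.

\section{An extended network formulation}\label{sec:flow}
We start from the cyclic network $G$ of~\cite{KLW}, which has one arc for each admissible interval. Its
node set is $\{0,1\}\times[0,n-1]$. It has an \emph{on-arc} from $(0,t)$ to $(1,t+p)$ for each
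$p\in[\alpha_t,\beta_t]$, and an \emph{off-arc} from $(1,t)$ to $(0,t+p)$ for each
$p\in[\gamma_t,\delta_t]$, where periods are reduced modulo $n$. Such an arc has \emph{length} $p$ and
\emph{covers} the periods $t,\dots,t+p-1$. Its contribution to $(y,z)$ is
\[g_a=\begin{cases}(e_t+\dots+e_{t+p-1},\ e_t)&\text{if $a$ is an on-arc},\\
(0,0)&\text{if $a$ is an off-arc},\end{cases}\]
where $e_0,\dots,e_{n-1}$ are the unit vectors. Cycles are always directed and simple. For a cycle $C$,
let $\chi^C$ be its incidence vector and $g(C)=\sum_{a\in C}g_a$.

The intervals of a feasible sequence form a cycle of length $n$. Conversely, the arcs of a cycle of
length $n$ cover every period once and alternate between on and off, so they are the intervals of a
feasible sequence. Thus
\begin{equation}\label{eq:Z}
  Z=\{g(C)\,:\,C\text{ is a cycle of length $n$ in }G\}.
\end{equation}
Call an arc \emph{wrapping} if $t+p\geq n$. The time coordinate changes by $p-n$ along a wrapping arc
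and by $p$ along any other arc. Around a cycle $C$ these changes sum to zero, so
\begin{equation}\label{eq:length}
  \text{length of }C=n\cdot(\text{number of wrapping arcs in }C).
\end{equation}

Let $R$ be the set of tails of wrapping arcs. For $r\in R$, obtain $G_r$ from $G$ by \emph{deleting the
wrapping arcs whose tail is not $r$}. Let $G^*=(V^*,A^*)$ be the disjoint union of the networks $G_r$,
and let $\Ain(v)$ and $\Aout(v)$ be the sets of arcs entering and leaving a node $v$. Define $Q^*$ as
the set of all $(x,y,z)\in\reals^{A^*}\times\reals^{2n}$ with $x\geq0$ and
\begin{align}
  \sum_{a\in\Ain(v)}x_a&=\sum_{a\in\Aout(v)}x_a&&v\in V^*,\label{eq:conservation}\\
  \sum_{a\in A^*\text{ wrapping}}x_a&=1,\label{eq:unit}\\
  (y,z)&=\sum_{a\in A^*}x_ag_a.\label{eq:link}
\end{align}

\begin{proposition}\label{prop:main}
  The set $Q^*$ is an integral polytope, and $\proj_{y,z}(Q^*)=\conv(Z)$.
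\end{proposition}
\begin{proof}
  A cycle in $G_r$ leaves $r$ at most once, so it has at most one wrapping arc, and
  by~\eqref{eq:length} it has exactly one and its length is $n$. Conversely, a cycle of length $n$ in
  $G$ has a single wrapping arc, so it lies in $G_r$ for the tail $r$ of that arc. Hence, as $C$ runs
  through the cycles of $G^*$, the integer points $(\chi^C,g(C))$ lie in $Q^*$, and by~\eqref{eq:Z}
  their projections form the set $Z$.

  It remains to write any $(x,y,z)\in Q^*$ as a convex combination of these points.
  By~\eqref{eq:conservation}, we can follow arcs of positive flow until a node repeats, which gives a
  cycle. Subtracting the smallest flow on this cycle from all its arcs
  preserves~\eqref{eq:conservation} and nonnegativity, and shrinks the support. Repeating until no
  flow is left, we get $x=\sum_C\mu_C\chi^C$ with $\mu_C\geq0$. Now~\eqref{eq:unit} reads
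  $\sum_C\mu_C=1$, and~\eqref{eq:link} reads $(y,z)=\sum_C\mu_Cg(C)$.
\end{proof}

\begin{corollary}\label{cor:size}
  The formulation $Q^*$ has $O(nB^2)$ nonnegative variables and $O(nB)$ equations. These numbers are
  $O(n^3)$ and $O(n^2)$ in general, and $O(n)$ if $B=O(1)$.
\end{corollary}
\begin{proof}
  Wrapping arcs start in the last $B$ periods, so $\lvert R\rvert\leq2B$. Each $G_r$ has $2n$ nodes and at
  most $2nB$ arcs.
\end{proof}

This completes the proof that $\conv(Z)$ has a tight network formulation of the stated size. To recover
the literal statement of~\cite[Proposition~3]{KLW}, we note that $Q'$ is $Q^*$ with one redundant
variable for each $r\in R$. The network of~\cite{KLW} arises from $G^*$ by adding nodes $O$ and $D$,
moving the tail of every wrapping arc to $O$, and adding an arc $(r,D)$ for each copy $G_r$. The
polytope $Q'$ consists of the unit $O$-$D$-flows together with their vectors $(y,z)$. These are
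computed as in~\eqref{eq:link}, except that for $r=(0,\tau)$ the common part
$(e_\tau+\dots+e_{n-1},e_\tau)$ of the contributions of the wrapping arcs is charged to $(r,D)$
instead.\footnote{The index sets $T_1,T_2$ in~\cite[(17)]{KLW} are a misprint for $T_0,T_1$, where
$T_i=\{\tau:(i,\tau)\in R\}$.} Summing flow conservation over the nodes of $G_r$ shows that the flow on
$(r,D)$ is the total flow on the former wrapping arcs of $G_r$. Substituting this sum turns the system
for $Q'$ into the system for $Q^*$. So $Q'$ is also integral, with the same projection and the same
order of size.

\begin{example}
  Take $n=6$ and constant bounds $(\alpha,\beta,\gamma,\delta)=(1,3,1,3)$. The cycle
  $(0,0)$, $(1,3)$, $(0,4)$, $(1,1)$, $(0,2)$, $(1,5)$, $(0,0)$ of $G$ has length $12$ and causes the
  fractional vertex in~\cite[Example~1]{KLW}. Its wrapping arcs have the different tails $(0,4)$ and
  $(1,5)$, so it lies in no $G_r$.
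\end{example}

\section{Tight formulations over the $(y,z)$-space}\label{sec:yz}
In this section we extend the bounds and the vectors $y,z$ periodically to all $t\in\ints$. As
in~\cite[Section~4]{KLW}, we assume \emph{weak monotonicity}: $t+\eps_t$ is nondecreasing in $t$ for
each $\eps\in\{\alpha,\beta,\gamma,\delta\}$. Then there are integers $s(\eps,t)\in[t-n+1,t]$ with
\[k+\eps_k>t\iff k\geq s(\eps,t).\]
The argument combines three known ideas: the cumulative variables of~\cite{QW}, rounding with one
common threshold as in~\cite{BTV}, and fixing the sum of the variables in a cyclic system as
in~\cite{BOR,EOSV}. No result from these papers is assumed.

\subsection{A formulation}
Put $w_t=z_t-y_t+y_{t-1}$, which on $Z$ marks the first periods of the off-intervals. Write
$z[k,t]=z_k+\dots+z_t$, and similarly for $w$. Let $P\subseteq\reals^{2n}$ be defined by $z,w\geq0$ and
\begin{align}
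  z[s(\alpha,t),t]&\leq y_t\leq z[s(\beta,t),t]&&t\in[0,n-1],\label{eq:on}\\
  w[s(\gamma,t),t]&\leq 1-y_t\leq w[s(\delta,t),t]&&t\in[0,n-1].\label{eq:off}
\end{align}
These constraints imply $0\leq z_t\leq y_t\leq1$. Since $w[k,t]=z[k,t]-y_t+y_{k-1}$, they describe the
polytope $P$ of~\cite[(19)--(24)]{KLW}.

Let $Q$ be defined like $Q^*$, with $G$ in place of $G^*$. A cycle covers all periods equally often,
hence so does a circulation. The wrapping arcs are those covering period $n-1$, so~\eqref{eq:unit}
says that every period is covered by one unit of flow. Thus $Q$ is the polytope
of~\cite[(6)--(10)]{KLW}.

\begin{lemma}\label{lem:valid}
  We have $Z\subseteq\proj_{y,z}(Q)\subseteq P$.
\end{lemma}
\begin{proof}
  The first inclusion follows from~\eqref{eq:Z} and~\eqref{eq:length}. For $(x,y,z)\in Q$, the
  on-arcs covering $t$ carry flow $y_t$, and the off-arcs covering $t$ carry $1-y_t$. The flow through
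  $(0,t)$ is $z_t$, and subtracting the flow through $(1,t)$ from it gives $y_t-y_{t-1}$, so the latter
  flow is $w_t$. Every on-arc starting in $[s(\alpha,t),t]$ covers $t$, and every on-arc covering $t$ starts in
  $[s(\beta,t),t]$. This gives~\eqref{eq:on}, and the off-arcs give~\eqref{eq:off} in the same way.
\end{proof}

Now fix $(y,z)\in P$ and put $\kappa=z[0,n-1]$. Then $\kappa>0$, since $z=0$ would force $y=0$ and $w=0$,
contradicting~\eqref{eq:off}. Define $U_t$ and $W_t$ for $t\in\ints$ by
\[U_0=0,\qquad U_t-U_{t-1}=z_t,\qquad W_t=U_t-y_t.\]
Then $W_t-W_{t-1}=w_t$. Both sequences are nondecreasing and grow by $\kappa$ over $n$ periods, so for
$\theta\in\reals$ we can set
\[t_0(\theta)=\min\{t:U_t\geq\theta\},\qquad t_1(\theta)=\min\{t:W_t\geq\theta\}.\]

\begin{lemma}\label{lem:round}
  For $k=t_0(\theta)$ and $l=t_1(\theta)$ we have $l-k\in[\alpha_k,\beta_k]$ and
  $t_0(\theta+1)-l\in[\gamma_l,\delta_l]$.
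\end{lemma}
\begin{proof}
  Constraints~\eqref{eq:on} and~\eqref{eq:off} say that for all $t\in\ints$,
  \[U_{s(\beta,t)-1}\leq W_t\leq U_{s(\alpha,t)-1},\qquad
    W_{s(\delta,t)-1}\leq U_t-1\leq W_{s(\gamma,t)-1}.\]
  From $\theta\leq W_l\leq U_{s(\alpha,l)-1}$ we get $k<s(\alpha,l)$, that is, $k+\alpha_k\leq l$. From
  $U_{s(\beta,l-1)-1}\leq W_{l-1}<\theta$ we get $k\geq s(\beta,l-1)$, that is, $k+\beta_k\geq l$. For
  the second claim, repeat this with $(W,U-1,\gamma,\delta)$ in place of $(U,W,\alpha,\beta)$.
\end{proof}

\begin{proposition}\label{prop:slices}
  Let $(y,z)\in P$. If $\kappa$ is an integer, or if $z_\tau=1$ or $w_\tau=1$ for some $\tau$, then
  $(y,z)\in\conv(Z)$. In particular, $P\cap\ints^{2n}=Z$.
\end{proposition}
\begin{proof}
  For $0<\theta\leq1$, switch on at the times $t_0(\theta+j)$ and off at the times $t_1(\theta+j)$,
  $j\in\ints$. By Lemma~\ref{lem:round}, this defines a sequence $(y^\theta,z^\theta)$ on $\ints$ in
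  which all intervals have admissible lengths. We have $y^\theta_t=1$ exactly if $\theta+\ints$ meets
  the real interval $(W_t,U_t]$, and $z^\theta_t=1$ exactly if it meets $(U_{t-1},U_t]$. These
  intervals have lengths $y_t\leq1$ and $z_t\leq1$, so
  \[y_t=\int_0^1y^\theta_t\,d\theta,\qquad z_t=\int_0^1z^\theta_t\,d\theta.\]
  Replacing $t$ by $t+n$ shifts the two intervals by $\kappa$. So if $\kappa$ is an integer, then every
  $(y^\theta,z^\theta)$ has period $n$ and is an element of $Z$.

  If $z_\tau=1$ or $w_\tau=1$, then every $y^\theta$ switches on at both $\tau$ and $\tau+n$, or off at
  both, because a half-open interval of length $1$ meets $\theta+\ints$. The part of
  $(y^\theta,z^\theta)$ on $[\tau,\tau+n-1]$, read modulo $n$, is then an element of $Z$. In each case
  $(y,z)$ is an average of elements of $Z$.

  The last claim follows from Lemma~\ref{lem:valid}, since $Z\subseteq\{0,1\}^{2n}$ contains all
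  integer points of $\conv(Z)$.
\end{proof}

The same switching times answer~\cite[Problem~3]{KLW}.

\begin{proposition}
  We have $\proj_{y,z}(Q)=P$.
\end{proposition}
\begin{proof}
  By Lemma~\ref{lem:valid}, it suffices to lift a point $(y,z)\in P$ to $Q$. For an arc $a$ of length
  $p$ starting in period $t$, let $x_a$ be the Lebesgue measure of
  \begin{align*}
    &\{\theta\in\reals:t_0(\theta)=t,\ t_1(\theta)=t+p\}&&\text{if $a$ is an on-arc},\\
    &\{\theta\in\reals:t_1(\theta)=t,\ t_0(\theta+1)=t+p\}&&\text{if $a$ is an off-arc}.
  \end{align*}
  This depends only on $t$ modulo $n$, because $t_i(\theta+\kappa)=t_i(\theta)+n$. By
  Lemma~\ref{lem:round}, every $\theta$ gives an arc of each kind. So inflow and outflow both equal
  $U_t-U_{t-1}=z_t$ at $(0,t)$, and both equal $W_t-W_{t-1}$ at $(1,t)$. The on-arcs covering $t$ carry
  the measure of $(W_t,U_t]$, which is $y_t$. The off-arcs covering $t$ carry the measure of
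  $(U_t-1,W_t]$, which is $1-y_t$. Hence $(x,y,z)\in Q$.
\end{proof}

\subsection{An extended formulation}
A \emph{slice} is the intersection of $P$ with a hyperplane $z_\tau=1$, $w_\tau=1$ or $z[0,n-1]=k$, where
$k\in\ints$. We combine slices by the construction of Balas~\cite{Balas}.

\begin{corollary}\label{cor:union}
  Suppose that the slices $\{q\in\reals^{2n}:M_jq\leq b_j\}$, $j\in J$, cover $Z$, where $J$ is finite and each system
  includes $0\leq q\leq1$. Then
  \[\conv(Z)=\Big\{\sum_{j\in J}q^j\ :\ M_jq^j\leq\lambda_jb_j\text{ and }\lambda_j\geq0\text{ for }j\in J,\
    \sum_{j\in J}\lambda_j=1\Big\}.\]
\end{corollary}
\begin{proof}
  The right-hand side is convex and contains $Z$. Conversely, $\lambda_j=0$ forces $q^j=0$, and for
  $\lambda_j>0$ Proposition~\ref{prop:slices} gives $q^j/\lambda_j\in\conv(Z)$.
\end{proof}

One cover consists of the slices $z[0,n-1]=k$ for $1\leq k\leq n/2$. Another consists of the slices
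$z_\tau=1$ for $(0,\tau)\in R$ and $w_\tau=1$ for $(1,\tau)\in R$. The latter has $\lvert R\rvert$ blocks
of size $O(n)$, like the formulation in~\cite[Proposition~7]{KLW}, but needs no artificial period and
no modified bounds. It is a replacement for the system printed there, which omits the bounds on a
wrapping off-interval. For instance, for $n=6$ and constant bounds $(1,5,2,5)$, the block
$(i,\tau)=(1,5)$ of that system admits the infeasible vector $y=(1,1,1,1,1,0)$.

\section{Open problems}\label{sec:open}
Problems~1 and~2 of~\cite{KLW}, on the integer hulls of $Q$ and $P$, are not resolved here. For the
second, Proposition~\ref{prop:slices} shows that it is enough to impose integrality on the number of
start-ups, which suggests the following task.
\begin{problem}
  Find the facets of the convex hull of the two slices $z[0,n-1]=k$ and $z[0,n-1]=k+1$.
\end{problem}
Corollary~\ref{cor:union} gives formulations of size $O(n^2)$, but only for weakly monotone bounds.
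\begin{problem}
  Does $\conv(Z)$ have an extended formulation with $O(n^2)$ variables and inequalities for arbitrary
  bounds?
\end{problem}

\end{document}
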